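\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\Sens}{\mathrm{Sens}}
\newcommand{\Del}{\mathrm{Del}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Row}{\mathrm{Row}}
\newcommand{\Own}{\mathrm{Own}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logit}{logit}

\title{Convergence or Chaos for Maximum Likelihood in\\ Mis-Specified Logistic Distance Models of Dense Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous latent space models are routinely fitted to networks which they did not generate. We determine what the maximum likelihood embedding then does, for the logistic distance model in Euclidean or hyperbolic space, and for dense graphs drawn from any H\"older-continuous graphon bounded away from $0$ and $1$. There are exactly two possibilities, separated by a deterministic variational problem. In the first, the embedding approaches a set of pseudo-true positions, is stable under redrawing a small fraction of the dyads, and over-fits the log-likelihood by $o(n^{3/2})$. In the second, it approaches no such positions, and over-fits by order $n^{3/2}$ with only $O(n)$ parameters. It is also chaotic: along subsequences, deleting a vanishing fraction of the edges changes the fitted distances by a non-vanishing amount. The second case already occurs for two communities of unequal density. The main step holds for any graph whose edges are conditionally independent with probabilities bounded away from $0$ and $1$: a stable maximum likelihood embedding cannot over-fit at order $n^{3/2}$.
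\end{abstract}

\section{Introduction}

Fitted models are usually wrong, and their parameters get interpreted anyway. In classical problems there is a good justification. The maximum likelihood estimator (MLE) converges on a pseudo-true value, the best approximation to the truth within the model, and so it describes the population and not the accidents of one sample \citep{White}. This paper asks whether that justification is available when the parameters are the positions of a network's nodes in a continuous latent space.

In such models, nearby nodes are more likely to be linked than distant ones, and maximizing the likelihood over positions {\em embeds} the graph in the space. The embedding is then read as a map, showing who is close to whom. \citet{SA} study the uniform convergence of the log-likelihood in these models. They extend their analysis to mis-specified models by assuming that there are {\em pseudo-coordinates}, a fixed sequence of positions which uniquely maximizes the expected log-likelihood up to isometry. Their work leaves open when the embedding has such a target, and what it does when it has none.

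We answer both questions for the logistic distance model, in Euclidean or hyperbolic space of any dimension, fitted to a dense graph from a H\"older graphon bounded away from $0$ and $1$ (Theorem \ref{thm:dichotomy}). The right population problem allows each type of node to be spread over a {\em distribution} of positions. If no solution uses this freedom, the classical picture survives. If some solution does, then the noise in the edges decides which node goes where, and three things go wrong together. First, no list of configurations fixed in advance approximates the embedding, even a list of length $e^{cn}$. Second, the in-sample log-likelihood exceeds the out-of-sample log-likelihood by order $n^{3/2}$ on average, far more than a count of the parameters suggests. Third, the embedding is chaotic, in that it fails to be stable under small random perturbations of the graph along any sequence of sample sizes.

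The bad case is not exotic. For assortative block models and a fixed link function, it occurs exactly when some block is less dense than the model's connection probability at distance zero. If the intercept is fitted as well, over a wide enough range, it occurs for every strictly assortative two-block model whose blocks have different densities (Proposition \ref{prop:examples}).

The hard part is chaos. We derive it from Theorem \ref{thm:main}, which needs no graphon and no population problem. For conditionally independent edges with probabilities bounded away from $0$ and $1$, it says that a stable MLE cannot over-fit at order $n^{3/2}$. Stability can be probed on a single network, by deleting a few edges and embedding again, so the theorem also says what passing that check guarantees (Corollary \ref{cor:deletion}).

Section \ref{sec:background} reviews earlier work. Section \ref{sec:results} gives the assumptions and states the results, and Section \ref{sec:proofs} contains all the proofs.

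\section{Background}
\label{sec:background}

The logistic distance model is due to \citet{HRH} in Euclidean space and to \citet{Krioukov} in hyperbolic space. Since \citet{SA}, likelihood theory for latent space models has mostly assumed that the model is right. \citet{LXZ} give rates of convergence for the hyperbolic MLE, and \citet{TSH} prove uniform consistency and asymptotic normality in inner-product models. Work on wrong models includes lower bounds on the distortion caused by the wrong curvature \citep{LXZ}, the effect of the wrong dimension in low-rank models \citep{TL}, and generalized posteriors \citep{Labarthe}. Numerical studies have examined the range of plausible embeddings of one fixed graph \citep{LYA,GL}. We know of no earlier theorem on the instability of the exact MLE under perturbations of the graph.

Several ingredients of our population problem have precedents. \citet{CW} and \citet{Choi} relate block models and dot-product models, fitted to an arbitrary bipartite graphon, to population versions of those models. We borrow their use of support functions in Lemma \ref{lem:types}. \citet{DA} find the limits of inner-product embeddings learned from graphon data. Relaxing an embedding to a coupling is familiar from optimal transport, and \citet{MP} ask when the relaxed solutions of multidimensional scaling are maps. That short-range repulsion breaks up atoms is a standard fact about interaction energies \citep{BCLR}.

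Stability has long been tied to generalization \citep{BE}, and, for clustering, to uniqueness of the population optimum \citep{BLP}. Our criterion is different: ties between optima do no harm to stability in our sense, while one optimum which splits a type destroys it. Our notion of stability is that of \citet{BKS}.

When a type is split, assigning its nodes to positions is much like finding the ground state of a mean-field spin glass. Chaos under perturbation of the disorder has been proved for the Sherrington--Kirkpatrick and mixed $p$-spin models \citep{Chatterjee,CHL,Eldan}. Those proofs use Gaussian disorder, together with the symmetries of these models or the Parisi formula. Here the spins range over a manifold, the interaction has infinite rank, and there is a deterministic term of larger order than the noise. We instead make rigorous a form of the instability argument of \citet{AT}, as it appears in the cavity method \citep{MPV}.

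\section{Geometric Network Inference under Mis-Specification}
\label{sec:results}

\subsection{Setting and Conventions}

The latent space $(M,\dd)$ is $\R^d$, or $d$-dimensional hyperbolic space of any constant negative curvature. The fitted link function is $w_\alpha(s)=1/(1+e^{s-\alpha})$. Any fixed temperature can be absorbed by rescaling the metric. The intercept $\alpha$ ranges over a compact interval $I$, which may be a single point. With $A(s)=\log(1+e^s)$, the log-likelihood of $x\in M^n$ and $\alpha \in I$ is
\begin{equation}
\ell(x,\alpha;G)=\sum_{i<j}\{G_{ij}\lambda_{ij}-A(\lambda_{ij})\},\qquad \lambda_{ij}=\alpha-\dd(x_i,x_j).
\end{equation}
We compare configurations either through
\[
\Delta(x,x')=\inf_{\phi}\frac1n\sum_{i=1}^n\dd(x_i,\phi x_i'),
\]
where $\phi$ ranges over the isometries of $M$, or through their distance matrices, in the norm $\|D\|^2=n^{-2}\sum_{i,j}D_{ij}^2$. On bounded sets the two give the same notion of convergence (Lemma \ref{lem:geometry}).

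\subsection{Assumptions on the Generating Process}

The graph need not come from the fitted model. Fix $\varepsilon\in(0,1/2)$.

\begin{defn}
A random graph $G$ on $n$ nodes is {\bf admissible} if there is a random symmetric matrix $p$, with off-diagonal entries in $[\varepsilon,1-\varepsilon]$, such that given $p$ the $G_{ij}$, $i<j$, are independent Bernoulli$(p_{ij})$ variables.

It follows a {\bf H\"older graphon} if moreover $p_{ij}=p(U_i,U_j)$. Here the {\bf types} $U_i$ are iid from a distribution $P$ on a compact subset $\Omega$ of some Euclidean space, and $p:\Omega^2\to[\varepsilon,1-\varepsilon]$ is symmetric and H\"older continuous with some positive exponent. Neither $P$ nor the function $p$ depends on $n$.
\end{defn}

Finite $\Omega$ gives the stochastic block models. Subject to the bounds on $p$, the definition also covers their degree-corrected and mixed-membership versions, random dot product graphs, and compactly supported distance models with another dimension, curvature or H\"older link.

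For admissible graphs, with probability $1-e^{-cn}$ for large $n$, the maximum of $\ell$ over $M^n\times I$ is attained, and every maximizer has diameter at most a constant $R$ (Lemma \ref{lem:bounded}). Fix a closed ball $K\subset M$ of radius $R$. The {\bf ML embedding} $(\hat x,\hat\alpha)$ is any function of the graph which selects a maximizer, moved into $K$ by an isometry. On the exceptional event it selects a maximizer over $K^n\times I$. Our results hold for every such selection. We write $\hat D(G)$ and $\hat\lambda(G)$ for the matrices of fitted distances and logits.

\subsection{Stability and Over-Fitting}

Let $G^t$ be obtained from $G$ by choosing each dyad independently with probability $t$ and drawing it afresh, with the same $p_{ij}$. Thus $G^1$ is a conditionally independent replicate. Define the {\bf sensitivity} and the {\bf optimism} \citep{Efron} by
\begin{align}
\Sens_n(t)&=\E\|\hat D(G)-\hat D(G^t)\|^2,\\
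\Opt_n&=\E\left[\ell(\hat x,\hat\alpha;G)-\ell(\hat x,\hat\alpha;G^1)\right],
\end{align}
where $(\hat x,\hat\alpha)$ is fitted to $G$. The sensitivity is non-decreasing in $t$, and the optimism is always $O(n^{3/2})$; see Lemmas \ref{lem:noise} and \ref{lem:walsh}.

\begin{defn}
The embedding is {\bf stable} along a sequence of sample sizes if, along that sequence, $\lim_{t\to0}\limsup_n\Sens_n(t)=0$. It is {\bf chaotic} if it is stable along no sequence. Equivalently, every sequence of sample sizes has a subsequence along which $\Sens_n(t_n)$ is bounded away from zero for some $t_n\to0$.
\end{defn}

\begin{thm}
\label{thm:main}
Along any sequence of admissible graphs with $n\to\infty$ for which the ML embedding is stable,
\[
\Opt_n=o(n^{3/2}).
\]
\end{thm}

This is a property of exact maximization, and not of stable procedures in general. A rule which places nodes by thresholding weighted degrees is stable, and can have optimism of order $n^{3/2}$. We use such a rule in the proof of Lemma \ref{lem:gain}.

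\subsection{The Dichotomy}

Let $G$ follow a H\"older graphon. A {\bf plan} is a probability measure $\pi$ on $\Omega\times M$ with first marginal $P$. It gives each type $u$ a distribution $\pi_u$ of positions. Its population log-likelihood is
\begin{equation}
L(\pi,\alpha)=\iint k_\alpha\,d\pi\,d\pi,\qquad
k_\alpha\big((u,x),(v,y)\big)=p(u,v)\{\alpha-\dd(x,y)\}-A(\alpha-\dd(x,y)).
\end{equation}
The maximum $L^*$ over plans and $\alpha\in I$ is attained (Lemma \ref{lem:bounded}), and we call a plan {\bf optimal} if it attains $L^*$ for some $\alpha$. A plan is {\bf pure} if $\pi_u$ is a point mass, at $\xi(u)$ say, for $P$-almost every $u$. The map $\xi$ of a pure optimal plan is a {\bf pseudo-true map}, and $\xi(U)=(\xi(U_1),\dots,\xi(U_n))$ is the corresponding configuration.

\begin{thm}
\label{thm:dichotomy}
Let $G$ follow a H\"older graphon.
\begin{enumerate}
\item[(A)] Suppose that every optimal plan is pure. Then for each $\eta>0$ there are finitely many pseudo-true maps $\xi_1,\dots,\xi_m$, not depending on $n$, such that
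\[
\Pr\left(\min_l\Delta(\hat x,\xi_l(U))\le\eta\right)\to1.
\]
Moreover $\Opt_n=o(n^{3/2})$, and the embedding is stable.
\item[(B)] Suppose that some optimal plan is not pure. Then the embedding is chaotic. There is also a $c>0$ such that, for all large $n$, $\Opt_n\ge cn^{3/2}$ and
\[
\E\min_{z\in\mathcal L}\Delta(\hat x,z)\ge c
\]
for every list $\mathcal L$ of at most $e^{cn}$ configurations which depends only on the types.
\end{enumerate}
\end{thm}

In case (A), if the optimal plan is unique up to isometry, then $\Delta(\hat x,\xi(U))\to0$ in probability. In case (B), the normalized log-likelihood still converges uniformly on $K^n\times I$, so uniform convergence cannot tell the cases apart.

Redrawing dyads requires knowing $p$, but deleting edges does not. For $t\le1/2$, let $G^{\downarrow t}$ be obtained by deleting each edge of $G$ independently with probability $t$, and put $\Del_n(t)=\E\|\hat D(G)-\hat D(G^{\downarrow t})\|^2$.

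\begin{cor}
\label{cor:deletion}
For admissible graphs, $\Sens_n(t)\le2\Del_n(t)$. Hence the condition
\begin{equation}
\lim_{t\to0}\limsup_n\Del_n(t)=0 \label{eq:check}
\end{equation}
implies $\Opt_n=o(n^{3/2})$. For a H\"older graphon it implies case (A). If the optimal plan is unique up to isometry, it is equivalent to case (A).
\end{cor}

\subsection{Examples}

Block models below have finitely many blocks, all of positive probability, and connection probabilities $p_{ab}$.

\begin{prop}
\label{prop:examples}
\begin{enumerate}
\item Let $I=\{\alpha\}$, and let $G$ follow a block model with $p_{ab}\le p_{aa}$ for all $a,b$. Then case (B) holds if and only if $\min_ap_{aa}<w_\alpha(0)$.
\item Let $G$ follow a two-block model with $p_{12}<\min(p_{11},p_{22})$, and let $I$ contain $\logit p_{11}$ and $\logit p_{22}$. Then case (B) holds if and only if $p_{11}\ne p_{22}$.
\item Let $I=\{\alpha\}$, and let $G$ follow a H\"older graphon $p=\bar p-q$, where $\bar p<w_\alpha(0)$ is a constant and $q$ is a positive semi-definite kernel with $\int q(u,v)\,dP(v)=0$ for all $u$. Then case (B) holds.
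\end{enumerate}
\end{prop}

In the second example the model is well-specified when $p_{11}=p_{22}$, so arbitrarily slight mis-specification can produce chaos. The third, with $q(u,v)$ a small positive multiple of $\cos(u-v)$ for uniform types on the circle, shows that chaos does not require nodes of identical type.

\section{Proofs}
\label{sec:proofs}

Theorem \ref{thm:main} is proved by contradiction. If a stable embedding has optimism of order $n^{3/2}$, a typical node's position must depend on the noise in its own edges (Lemma \ref{lem:own}). Stability also means that the other nodes barely respond to those edges. In the limit, then, the node maximizes a Gaussian field plus a potential which does not depend on them (Lemma \ref{lem:cavity}). Now compare $G$ with $G^t$. If a fraction $\delta$ of the nodes jump between two regions, the field felt by one more node changes by order $\sqrt\delta$, and that node jumps with probability at least $c\sqrt\delta$. But it is a typical node, so $\delta\ge c\sqrt\delta$. Since $\delta>0$ whenever $t>0$, $\delta$ cannot become small as $t\to0$ (\S\ref{sec:mainproof}). The remaining subsections connect optimism and stability to the population problem.

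\subsection{Notation and Geometric Preliminaries}

Constants $c,C>0$ may change from line to line, and never depend on $n$ or $t$. Balls $B(x,r)$ are closed. Let $N=G-p$, with zero diagonal, and write
\[
\ell(x,\alpha;G)=\bar\ell(x,\alpha)+Z(x,\alpha),\qquad Z(x,\alpha)=\sum_{i<j}N_{ij}\lambda_{ij},
\]
so that $\bar\ell$ is the conditional expectation of $\ell$ given $p$, and $\Opt_n=\E Z(\hat x,\hat\alpha)$.

We use two facts about $M$. First, every isometry between subsets of $M$ extends to an isometry of $M$. Second, $M$ has {\em strong negative type} \citep{Lyons13,Lyons14}: $\iint\dd\,d\sigma\,d\sigma<0$ for every non-zero, compactly supported, finite signed measure $\sigma$ of total mass zero. In particular, by Schoenberg's theorem, $\dd(x,y)=|\psi(x)-\psi(y)|^2$ for a map $\psi$ into a Hilbert space. We take $\psi$ to vanish at the center of $K$.

\begin{lem}
\label{lem:bounded}
There is an $R$, depending only on $\varepsilon$ and $I$, with the following properties.
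(a) If every two nodes of a graph have at least $\varepsilon^2n/8$ common neighbors, then $\ell$ attains its maximum over $M^n\times I$, and every maximizer has diameter at most $R$.
(b) For a H\"older graphon, $L$ attains its maximum, and every optimal plan is carried by a ball of radius $R$.
\end{lem}

By Hoeffding's inequality, the hypothesis of (a) holds for $G$, $G^t$ and $G^{\downarrow t}$ with probability $1-e^{-cn}$ for large $n$.

\begin{proof}
(a) The graph is connected, so $\ell\to-\infty$ as the diameter grows, and a maximizer exists. Write $d_{ij}$ for its distances and $e_i=\sum_jG_{ij}d_{ij}$. Comparison with the configuration which puts all nodes at one point gives $\sum_ie_i\le n^2A(\alpha)$. Summing the triangle inequality over common neighbors gives
\begin{equation}
\varepsilon^2n\,d_{ij}/8\le e_i+e_j. \label{eq:common}
\end{equation}
Hence $\sum_{i,j}d_{ij}\le Cn^2$, and some node $o$ has $\sum_jd_{oj}\le Cn$. Moving node $i$ to the position of $o$ cannot increase $\ell$, so $e_i\le\sum_jd_{oj}+nA(\alpha)\le Cn$. Now apply \eqref{eq:common} again.

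(b) We need only consider plans which do at least as well as a single point, with the same $\alpha$. These have $\varepsilon\iint\dd\,d\pi\,d\pi\le A(\alpha)$, so some $o\in M$ has $\int\dd(o,y)\,d\pi\le C_1$. Move to $o$ all the mass farther than $R$ from it. This mass is some $m\le C_1/R$. The integrand $k_\alpha$ increases by at least $\varepsilon R-2\dd(o,y)-A(\alpha)$ when $x$ is moved and $y$ is not, and by at least $-A(\alpha)$ when both are moved. So $L$ increases by at least $2m\{\varepsilon R(1-m)-2C_1-A(\alpha)\}$, which is positive if $R$ is large and $m>0$. It therefore suffices to maximize over plans on $\Omega\times K$. These form a weakly compact set, and $L$ is continuous.
\end{proof}

\begin{lem}
\label{lem:geometry}
(a) For sequences of configurations $x,x'\in K^n$ with distance matrices $D,D'$, we have $\|D-D'\|\to0$ if and only if $\Delta(x,x')\to0$.

(b) If $y_1,y_2,\dots$ is dense in a compact $\Sigma\subset M$, then the constants and the functions $\dd(\cdot,y_b)$ span a dense subspace of $C(\Sigma)$.

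(c) Let $Y$ have distribution $\mu$ on a metric space covered by $m$ sets of diameter at most $r$. Then $\Pr(\mu(B(Y,r))\le u)\le mu$.
\end{lem}

\begin{proof}
(a) The triangle inequality gives ``if''. For the converse, suppose $\|D-D'\|\to0$, and take any weak limit point of the empirical distributions of $(x_i,x_i')$. Any two points $(a,a')$ and $(b,b')$ of its support satisfy $\dd(a,b)=\dd(a',b')$. The support thus lies in the graph of an isometry of $M$, and this isometry shows that $\Delta\to0$ along the subsequence.

(b) A signed measure $\sigma$ on $\Sigma$ which annihilates these functions has mass zero and $\iint\dd\,d\sigma\,d\sigma=0$, so $\sigma=0$. Apply the Hahn--Banach theorem.

(c) On this event, $Y$ lies in one of the covering sets of mass at most $u$.
\end{proof}

\begin{lem}
\label{lem:noise}
For $x,x'\in K^n$ and $\alpha,\alpha'\in I$,
\begin{equation}
|Z(x,\alpha)-Z(x',\alpha')|\le Cn\|N\|_{\mathrm{op}}\,\Delta(x,x')^{1/2}+C\Big|\sum_{i<j}N_{ij}\Big|. \label{eq:noise}
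\end{equation}
Also $\E\|N\|_{\mathrm{op}}^2\le Cn$, $\E|\sum_{i<j}N_{ij}|\le n$, and $\E\sup_{K^n\times I}|Z|\le Cn^{3/2}$. These bounds hold conditionally on $p$.
\end{lem}

\begin{proof}
$Z$ is invariant under isometries, so we may align $x'$ with $x$. Both then lie in a fixed bounded set. We have
\[
\sum_{i<j}N_{ij}\dd(x_i,x_j)=\sum_{i,j}N_{ij}|\psi(x_i)|^2-\sum_{i,j}N_{ij}\langle\psi(x_i),\psi(x_j)\rangle .
\]
The vectors $(\psi(x_i))_i$ and $(|\psi(x_i)|^2)_i$ have norm $O(\sqrt n)$, and change in norm by $O(\sqrt{n\Delta})$ when $x$ is replaced by $x'$. This gives \eqref{eq:noise}. The bound on $\|N\|_{\mathrm{op}}$ is standard for symmetric matrices with independent, bounded, centered entries \citep[\S4.4]{Vershynin}. The next bound follows by computing a variance. For the last, let $x'$ put all nodes at one point.
\end{proof}

\subsection{Redrawing Dyads}

Let $J_0,J_1,\dots$ be iid uniform nodes, independent of everything else. Let $G^{(i)}$ be $G$ with all dyads containing $i$ drawn afresh. Put
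\[
\Row_n=\E\|\hat D(G)-\hat D(G^{(J_0)})\|^2,\qquad
\Own_n=\E\left(\hat D_{J_0J_1}(G)-\hat D_{J_0J_1}(G^{(J_0)})\right)^2 .
\]
The first measures how much one node's edges move everyone, and the second how much they move that node.

\begin{lem}
\label{lem:walsh}
$\Sens_n(t)$ is non-decreasing in $t$. Moreover $\Row_n\le2\Sens_n(t)$ for $t\ge2/n$, and $\Sens_n(t)\le2\Del_n(t)$.
\end{lem}

\begin{proof}
Condition on $p$. Expand a vector-valued function $F$ of the graph in the orthonormal basis of products of standardized dyads, with coefficients $F_Q$ indexed by sets $Q$ of dyads. Suppose $G'$ has the same distribution as $G$, and that the pairs $(G_e,G'_e)$ are independent over dyads $e$, with correlations $r_e$. Then
\begin{equation}
\E\|F(G)-F(G')\|^2=2\sum_Q\Big(1-\prod_{e\in Q}r_e\Big)\|F_Q\|^2. \label{eq:walsh}
\end{equation}
For $G^t$ we have $r_e=1-t$, which gives monotonicity. For $G^{(J_0)}$ the average weight of $Q$ is at most $\min(1,2|Q|/n)$, which is at most $2\{1-(1-t)^{|Q|}\}$ when $t\ge2/n$.

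Finally, let $G'$ be a conditionally independent copy of $G$ given $G^{\downarrow t}$. Then
\[
r_e=\frac{(1-t)(1-p_e)}{1-(1-t)p_e}\in[0,1-t].
\]
So $\Sens_n(t)\le\E\|\hat D(G)-\hat D(G')\|^2$. The right side is twice the least mean squared error in predicting $\hat D(G)$ from $G^{\downarrow t}$ and $p$, so it is at most $2\Del_n(t)$.
\end{proof}

\begin{lem}
\label{lem:own}
If $\Row_n\to0$ and $\Own_n\to0$, then $\Opt_n=o(n^{3/2})$.
\end{lem}

\begin{proof}
Fix $m$. For each node $i$, let $\chi_a(i)$, $1\le a\le m$, be probabilities proportional to $\exp(-\sqrt m\,\hat D_{iJ_a})$. Independently over $i$, put $x_i^\circ=\hat x_{J_a}$ with probability $\chi_a(i)$. Then
\[
\E\Delta(\hat x,x^\circ)\le\E\min_{1\le a\le m}\hat D_{J_0J_a}+\frac{\log m}{\sqrt m}\le\omega_m,
\]
where $\omega_m\to0$ does not depend on $n$, by Lemma \ref{lem:geometry}(c). By Lemma \ref{lem:noise} and the Cauchy--Schwarz inequality, $\Opt_n$ differs by at most $Cn^{3/2}\omega_m^{1/2}+Cn$ from
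\begin{equation}
-\frac12\sum_{a,b=1}^m\E\sum_{i\ne j}N_{ij}f_i^{ab}g_j^b,\qquad f_i^{ab}=\hat D_{J_aJ_b}\chi_a(i),\quad g_j^b=\chi_b(j). \label{eq:quantized}
\end{equation}
Both $f_i^{ab}$ and $g_i^b$ are fixed continuous functions of the fitted distances among $i,J_1,\dots,J_m$. Let $\tilde f_i^{ab}$ and $\tilde g_i^b$ be the same functions computed from $G^{(i)}$. The hypotheses give $n^{-1}\sum_i\E(f_i^{ab}-\tilde f_i^{ab})^2\to0$, and likewise for $g$. Since $\E\|N\|_{\mathrm{op}}^2\le Cn$, substituting $\tilde f$ and $\tilde g$ changes \eqref{eq:quantized} by $o(n^{3/2})$. After the substitution every term has mean zero, because neither $G^{(i)}$ nor $G^{(j)}$ depends on $G_{ij}$. Let $n\to\infty$ and then $m\to\infty$.
\end{proof}

\subsection{The Limiting Problem for One Node}

Let $K^+$ be the ball concentric with $K$ of radius $3R+1$.

\begin{lem}
\label{lem:cavity}
Suppose that $\Row_n\to0$, that $\Own_n\ge\kappa>0$, and that the array $(\hat D_{J_aJ_b}(G))_{a,b\ge0}$ converges in distribution to a law $\mathbb Q$. For each $t\in(0,1/2]$ there is a probability space carrying
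\begin{itemize}
\item a random probability measure $\nu$ on triples $(y,y',v)\in K\times K\times[\varepsilon/2,1/4]$,
\item random upper semicontinuous functions $V,V':K^+\to[-\infty,0]$, each with maximum $0$,
\item random continuous functions $h,h'$ on $K^+$, and random points $Y_a,Y_a'\in K^+$, $a\ge0$,
\end{itemize}
with the following properties. Let $\mathcal F_0$ be generated by $(\nu,V,V')$, and let $\mathcal F$ be generated by $\mathcal F_0$ and $(Y_a,Y'_a)_{a\ge1}$.
\begin{enumerate}
\item[(i)] Given $\mathcal F_0$ and $(h,h',Y_0,Y_0')$, the pairs $(Y_a,Y_a')$, $a\ge1$, are iid, distributed as $(y,y')$ under $\nu$.
\item[(ii)] Given $\mathcal F$, the pair $(h,h')$ is centered Gaussian, with
\begin{align*}
\Cov(h(x),h(z))&=\textstyle\int v\,\dd(x,y)\dd(z,y)\,d\nu,\\
\Cov(h'(x),h'(z))&=\textstyle\int v\,\dd(x,y')\dd(z,y')\,d\nu,\\
\Cov(h(x),h'(z))&=\textstyle(1-t)\int v\,\dd(x,y)\dd(z,y')\,d\nu.
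\end{align*}
\item[(iii)] $Y_0$ maximizes $h+V$, and $Y_0'$ maximizes $h'+V'$.
\item[(iv)] The arrays $D_{ab}=\dd(Y_a,Y_b)$ and $D'_{ab}=\dd(Y_a',Y_b')$, $a,b\ge0$, are jointly exchangeable. Each has law $\mathbb Q$, and $\E(D_{01}-D'_{01})^2\le\limsup_n\Sens_n(t)$.
\item[(v)] $\E\Var(D_{01}\mid\mathcal F)\ge\kappa/2$.
\end{enumerate}
\end{lem}

\begin{proof}
{\em Finite $n$.} Put $i=J_0$ and $G'=G^t$. Obtain $\tilde G$ and $\tilde G'$ from $G$ and $G'$ by drawing the dyads containing $i$ afresh. Let $\mathcal G_n$ be generated by $(p,i,\tilde G,\tilde G')$. Write $g_j=G_{ij}$, $g_j'=G'_{ij}$ and $v_j=p_{ij}(1-p_{ij})$. Given $\mathcal G_n$, the pairs $(g_j,g_j')$, $j\ne i$, are independent, with means $p_{ij}$, variances $v_j$ and correlation $1-t$. Let $(y,\tilde\alpha)$ be the ML embedding of $\tilde G$, and put
\[
h_n(x)=-n^{-1/2}\sum_{j\ne i}(g_j-p_{ij})\,\dd(x,y_j).
\]

Since $\Row_n\to0$, Lemma \ref{lem:geometry}(a) gives $\Delta(\hat x,y)\to0$ in probability. For fixed positions in $K$, $n^{-2}\ell$ is uniformly strongly concave in $\alpha\in I$, so
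\[
|\hat\alpha-\tilde\alpha|\le C\big(\|\hat D(G)-\hat D(\tilde G)\|+1/n\big).
\]
There is therefore a deterministic sequence $\eta_n\to0$ such that, with probability tending to one, an isometric copy $(x^*,\hat\alpha)$ of the ML embedding of $G$ is a global maximizer of $\ell(\cdot;G)$ and lies in
\[
\mathcal V=\Big\{(x,\alpha)\in (K^+)^n\times I:\ n^{-1}\sum_{j\ne i}\dd(x_j,y_j)^2\le\eta_n^2,\ |\alpha-\tilde\alpha|\le\eta_n\Big\}.
\]
The set $\mathcal V$ is $\mathcal G_n$-measurable.

Take an $\eta_n$-net of $K^+$ with $O(\eta_n^{-d})$ points. For $b$ in the net, let $m_b(g)$ be the maximum of $\ell(\cdot;G)$ over those members of $\mathcal V$ with $\dd(x_i,b)\le\eta_n$. Put
\[
R_b(g)=n^{-1/2}\Big\{m_b(g)-\tilde\alpha\sum_{j\ne i}(g_j-p_{ij})\Big\}-h_n(b).
\]
Given $\mathcal G_n$, this is a maximum of affine functions of $g$. Their gradients are the vectors $n^{-1/2}(\alpha-\tilde\alpha-\dd(x_i,x_j)+\dd(b,y_j))_{j\ne i}$, of Euclidean norm at most $3\eta_n$. Talagrand's inequality says that a convex $\beta$-Lipschitz function of independent $[0,1]$-valued variables differs from its median by $u$ or more with probability at most $4e^{-u^2/4\beta^2}$ \citep[Cor.~4.10]{Ledoux}. So if $V_n(b)$ is a conditional median of $R_b$, a union bound gives
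\[
\max_b|R_b-V_n(b)|=O_P\big(\eta_n\sqrt{\log(1/\eta_n)}\big)=o_P(1).
\]
Let $X_n$ be the net point nearest to $x_i^*$, or any net point if there is no $x^*$. With probability tending to one, $X_n$ maximizes $m_b(g)$ over $b$. Hence
\begin{equation}
h_n(X_n)+V_n(X_n)\ge\max_b\{h_n(b)+V_n(b)\}-o_P(1). \label{eq:cavity}
\end{equation}
Subtract a constant from $V_n$ so that its maximum is $0$. Define $y',h_n',V_n',X_n'$ in the same way from $G'$ and $\tilde G'$. Let $\nu_n$ be the empirical distribution of $(y_j,y_j',v_j)$, $1\le j\le n$, with $v_i=1/4$.

{\em The limit.} Encode $V_n$ by the compact set $\{(b,e^{V_n(b)})\}\subset K^+\times[0,1]$, and likewise $V_n'$. The non-empty compact subsets of $K^+\times[0,1]$ form a compact space under the Hausdorff metric. The processes $h_n,h_n'$ are sub-Gaussian, with increments of scale at most $C\dd$, so they are tight in $C(K^+)$ by Dudley's entropy bound. Along a subsequence, then, $\nu_n$, the two sets, $h_n$, $h_n'$, $(X_n,X_n')$ and $(y_{J_a},y'_{J_a})_{a\ge1}$ converge jointly in distribution. Their limits define $\nu$, $h$, $h'$, $(Y_0,Y_0')$ and $(Y_a,Y_a')_{a\ge1}$. Let $e^{V(x)}$ be the largest $z$ such that $(x,z)$ belongs to the first limiting set, and define $V'$ from the second.

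The analogue of (i) holds for each $n$, and passes to the limit. Given $\mathcal G_n$, the characteristic function of any finite set of values of $(h_n,h_n')$ is, at each fixed argument, within $O(n^{-1/2})$ of the Gaussian one whose covariances are those in (ii) with $\nu_n$ for $\nu$. These covariances are continuous in $\nu_n$, and $\nu_n,V_n,V_n'$ are $\mathcal G_n$-measurable. This gives (ii) conditionally on $\mathcal F_0$, and then on $\mathcal F$ by (i).

The maximum of $ze^{h(x)}$ over a compact set of pairs $(x,z)$ is jointly continuous in $h$ and the set. So \eqref{eq:cavity} and Skorokhod's representation give (iii).

The distances among $X_n,y_{J_1},y_{J_2},\dots$ differ by $o_P(1)$ from the $\hat D_{J_aJ_b}(G)$, and similarly for $G'$. The two arrays of fitted distances are jointly exchangeable and have the same law, which gives (iv).

For (v), let $F$ be a bounded continuous function of $\nu$, the two limiting sets and $(Y_a,Y_a')_{a\ge1}$, and let $F_n$ be its counterpart at finite $n$. Given $p$, the $J_a$ and the dyads of $G$ not containing $i$, the variable $F_n$ is independent of $g$. Hence $\E(\hat D_{J_0J_1}(G)-F_n)^2\ge\Own_n/2$, and so $\E(D_{01}-F)^2\ge\kappa/2$. Such functions approximate every member of $L^2(\mathcal F)$.
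\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:mainproof}

Suppose that the embedding is stable, but that $|\Opt_n|/n^{3/2}$ is bounded away from zero along a subsequence. Lemma \ref{lem:walsh} gives $\Row_n\to0$. By Lemma \ref{lem:own}, along a further subsequence $\Own_n\ge\kappa>0$, and we may also suppose that $(\hat D_{J_aJ_b}(G))$ converges to a law $\mathbb Q$. Neither $\kappa$ nor $\mathbb Q$ depends on $t$. For each $t$, take the objects of Lemma \ref{lem:cavity}. By stability,
\begin{equation}
\E(D_{01}-D'_{01})^2\to0\quad\text{as }t\to0. \label{eq:close}
\end{equation}
We will contradict this.

Let $\mu,\mu'$ be the distributions of $y,y'$ under $\nu$, with supports $\Sigma,\Sigma'$. Almost surely $(Y_a)_{a\ge1}$ is dense in $\Sigma$. By exchangeability, $\inf_{a\ge1}D_{0a}$ has the same law as $\inf_{a\ge2}D_{1a}=0$, so $Y_0\in\Sigma$. Similarly $Y_0'\in\Sigma'$. Also, for every Borel set $\mathcal B$ of arrays,
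\begin{equation}
\Pr(\text{exactly one of }D,D'\text{ lies in }\mathcal B)\to0\quad\text{as }t\to0. \label{eq:lusin}
\end{equation}
Indeed, the indicator of $\mathcal B$ can be approximated in $L^1(\mathbb Q)$ by a continuous function of finitely many entries. Both arrays have law $\mathbb Q$, and \eqref{eq:close} applies to each entry.

\paragraph{Step 1: two regions between which the node is undecided.}
Given $r>0$, put $\beta(s)=\min\{1,(2-s/r)_+\}$. Given also an integer $m$ and $\kappa_1,\kappa_2>0$, let $H\in\mathcal F$ be the event that the following hold.
\begin{enumerate}
\item[(H1)] $D_{12}\ge20r$ and $D'_{12}\ge20r$.
\item[(H2)] For $a=1,2$, both $\Pr(D_{0a}\le r\mid\mathcal F)$ and $\Pr(D'_{0a}\le r\mid\mathcal F)$ are at least $\kappa_1$.
\item[(H3)] For $a=1,2$, there are rationals $c_{a0},\dots,c_{am}$ with $\sum_b|c_{ab}|\le m$ and
\[
\Big|c_{a0}-\sum_{b=1}^mc_{ab}\,\dd(x,Y_b)-\beta(\dd(x,Y_a))\Big|\le\frac1{16}\quad\text{for all }x\in\Sigma,
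\]
and the same rationals work with $Y'$ and $\Sigma'$ in place of $Y$ and $\Sigma$.
\item[(H4)] For $1\le b\le m$, the set $O_b=\{\dd(y,Y_b)\le\frac1{16m},\ \dd(y',Y_b')\le\frac1{16m}\}$ has $\nu(O_b)\ge\kappa_2$.
\end{enumerate}
We claim that $r,m,\kappa_1,\kappa_2$ can be chosen, independently of $t$, so that $\Pr(H)\ge\kappa_1$ for all small $t$.

Let $\tilde Y_0$ be a conditionally independent copy of $Y_0$ given $\mathcal F$. By (i), their common conditional law is $\mathcal F_0$-measurable. By (v), $\E\,\dd(Y_0,\tilde Y_0)^2\ge\kappa$. So $\Pr(\dd(Y_0,\tilde Y_0)\ge22r)\ge c$, for some $r,c>0$ depending only on $\kappa$ and $K^+$. By exchangeability, $\mu(B(Y_0,r))$ has the same law as $\mu(B(Y_1,r))$, to which Lemma \ref{lem:geometry}(c) applies. Writing $\rho_a=\Pr(D_{0a}\le r\mid\mathcal F)$, we get
\[
\E[\rho_1\rho_2;\,D_{12}\ge20r]\ \ge\ \E\big[\mu(B(Y_0,r))\,\mu(B(\tilde Y_0,r));\,\dd(Y_0,\tilde Y_0)\ge22r\big]\ \ge\ 4\kappa_1
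\]
for some $\kappa_1>0$ independent of $t$. So with probability at least $2\kappa_1$ we have $D_{12}\ge20r$ and $\rho_1,\rho_2\ge2\kappa_1$. By \eqref{eq:lusin}, (H1) and (H2) hold together with probability at least $2\kappa_1-o(1)$ as $t\to0$.

By Lemma \ref{lem:geometry}(b), some pair of finite rational vectors achieves the approximation in (H3) on $\Sigma$. Whether a given pair does so can be checked at the points $Y_b$, so it is a Borel property of $D$. As $\mathbb Q$ is fixed, there is a finite collection of pairs, one of which works for $D$ with probability at least $1-\kappa_1/4$. Choose $m$ large enough for this collection. By \eqref{eq:lusin}, (H3) fails with probability at most $\kappa_1/4+o(1)$. Finally, by Lemma \ref{lem:geometry}(c), (H4) fails with probability at most $\kappa_1/4$ when $\kappa_2$ is small. This proves the claim.

\paragraph{Step 2: the chance of a jump.}
Put $B_a=B(Y_a,2r)$ and $B_a'=B(Y_a',2r)$, and define
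\[
\mathcal J=(B_1\times B_2')\cup(B_2\times B_1'),\qquad\delta=\nu\{(y,y')\in\mathcal J\},\qquad E=\{(Y_0,Y_0')\in\mathcal J\}.
\]
We claim that, for a constant $c_*>0$ independent of $t$,
\begin{equation}
\Pr(E\mid\mathcal F)>0\quad\text{and}\quad\Pr(E\mid\mathcal F)\ge c_*\sqrt\delta\qquad\text{on }H. \label{eq:jump}
\end{equation}
For the rest of this step we condition on $\mathcal F$ and assume $H$.

Say that $B_a$ {\em wins} if the supremum of $h+V$ over $\Sigma\cap B_a$ strictly exceeds its supremum over $\Sigma\setminus B_a$. Define the same for $B_a'$, using $h'+V'$ and $\Sigma'$. Let $E^*$ be the event that $B_1$ and $B_2'$ win, or that $B_2$ and $B_1'$ win. It is determined by $(h,h')$, and it implies $E$ almost surely, by (iii).

Let $W$ be a Gaussian white noise on three copies, numbered $0,1,2$, of the space of triples $(y,y',v)$, with intensities $(1-t)v\,d\nu$, $tv\,d\nu$ and $tv\,d\nu$. By (ii), we may represent $h(x)$ as the integral of $-\dd(x,y)$ against $W$ over copies $0$ and $1$, and $h'(x)$ as the integral of $-\dd(x,y')$ over copies $0$ and $2$. Shifting $W$ by the function $q/((1-t)v)$ on copy $0$ adds
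\begin{equation}
-\int q\,\dd(\cdot,y)\,d\nu\ \text{ to }h,\qquad-\int q\,\dd(\cdot,y')\,d\nu\ \text{ to }h', \label{eq:shift}
\end{equation}
and this shift has Hilbert norm at most $C\|q\|_{L^2(\nu)}$. We use three shifts, all of norm at most $C$.

For $a=1,2$, let $e_a$ be the shift \eqref{eq:shift} with $q=\sum_{b\ge1}c_{ab}1_{O_b}/\nu(O_b)$. By (H3) and (H4), up to an additive constant, it adds to $h$ a function within $1/8$ of $\beta(\dd(\cdot,Y_a))$ on $\Sigma$. It likewise adds to $h'$ a function within $1/8$ of $\beta(\dd(\cdot,Y_a'))$ on $\Sigma'$. Additive constants do not affect who wins, and we drop them.

The third shift $e$ will add functions $\chi$ to $h$ and $\chi'$ to $h'$, bounded by $C$, such that for some $\gamma>0$,
\begin{equation}
\inf_{\Sigma\cap B_1}\chi-\sup_{\Sigma\cap B_2}\chi\ge\gamma,\qquad\inf_{\Sigma'\cap B_2'}\chi'-\sup_{\Sigma'\cap B_1'}\chi'>0. \label{eq:opposite}
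\end{equation}
By (H1), distances within $B_1$ or within $B_2$ are at most $4r$, and distances between them are at least $16r$. The same holds for $B_1'$ and $B_2'$. If $\delta>0$, take \eqref{eq:shift} with
\[
q=\delta^{-1/2}\big(1_{B_1\times B_2'}-1_{B_2\times B_1'}\big).
\]
Then $\|q\|_{L^2(\nu)}=1$, and \eqref{eq:opposite} holds with $\gamma=12r\sqrt\delta$. If $\delta=0$, shift by $1_{B_1}(y)/v$ on copy $1$ and by $1_{B_2'}(y')/v$ on copy $2$. Then \eqref{eq:opposite} holds with $\gamma=12rt\mu(B_1)$, since $\mu(B_1)$ and $\mu'(B_2')$ are positive.

By Dudley's bound, there is a constant $C_0\ge\max(\|\chi\|_\infty,\|\chi'\|_\infty)$ such that the event
\[
\mathcal W=\big\{\|h\|_\infty,\ \|h'\|_\infty,\ |W(e_1)|,\ |W(e_2)|,\ |W(e)|\ \le C_0/2\big\}
\]
has probability greater than $\max(1/2,1-\kappa_1)$. Whenever $\|h\|_\infty\le C_0/2$, (iii) forces $V(Y_0)\ge-C_0$. So (H2) shows that $V\ge-C_0$ at some point of $\Sigma\cap B(Y_a,r)$, for $a=1,2$, and likewise for $V'$.

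Let $s=21C_0$. For $\theta\in[0,1]$ and $\zeta\in\{0,1\}$, consider the shift
\[
k_{\theta,\zeta}=s\theta e_1+s(1-\theta)e_2+\zeta e .
\]
Fix an outcome in $\mathcal W$, and write $\theta_1=\theta$, $\theta_2=1-\theta$. After the shift,
\begin{gather*}
s(\theta_a-\tfrac18)-3C_0\ \le\ \sup_{\Sigma\cap B_a}(h+V)\ \le\ s(\theta_a+\tfrac18)+2C_0,\\
\sup_{\Sigma\setminus(B_1\cup B_2)}(h+V)\ \le\ s/8+2C_0 .
\end{gather*}
One of the $\theta_a$ is at least $1/2$, and $3s/8-3C_0>s/8+2C_0$. So let $\Gamma(\theta,\zeta)$ be the supremum over $\Sigma\cap B_1$ minus that over $\Sigma\cap B_2$. Then $B_1$ wins if $\Gamma>0$, and $B_2$ wins if $\Gamma<0$. The same holds for $B'_1$, $B'_2$ and the corresponding $\Gamma'$.

The function $\Gamma(\cdot,0)$ is $3s$-Lipschitz, with $\Gamma(0,0)\le-10C_0<-\gamma$ and $\Gamma(1,0)>0$. Therefore $\{\theta:-\gamma<\Gamma(\theta,0)<0\}$ has Lebesgue measure at least $\gamma/(3s)$. For $\theta$ in this set, \eqref{eq:opposite} gives
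\[
\Gamma(\theta,0)<0<\Gamma(\theta,1),\qquad\Gamma'(\theta,0)>\Gamma'(\theta,1).
\]
Either $\Gamma'(\theta,0)>0$ or $\Gamma'(\theta,1)<0$. So $W+k_{\theta,\zeta}\in E^*$ for at least one value of $\zeta$.

By the Cameron--Martin formula, for every $\theta$ and $\zeta$,
\[
\Pr(E^*)=\E\left[1\{W+k_{\theta,\zeta}\in E^*\}\,e^{-W(k_{\theta,\zeta})-\|k_{\theta,\zeta}\|^2/2}\right]\ge c\Pr(\mathcal W,\ W+k_{\theta,\zeta}\in E^*).
\]
Sum over $\zeta$ and integrate over $\theta$, to get $2\Pr(E^*)\ge c\Pr(\mathcal W)\gamma/(3s)$. This proves \eqref{eq:jump}.

\paragraph{Step 3: self-consistency.}
Let $\mathcal A\subset\mathcal F$ be generated by $(D_{ab},D'_{ab})_{a,b\ge1}$. The event $E_a=\{(Y_a,Y_a')\in\mathcal J\}$ is determined by $D_{a1},D_{a2},D'_{a1},D'_{a2}$, and $\delta$ is the limiting frequency of $E_3,E_4,\dots$. So $\delta$ is $\mathcal A$-measurable. Let $F$ be a bounded function of the entries with indices in $\{1,\dots,l\}$, $l\ge2$. Exchangeability gives $\E[F1_E]=\E[F1_{E_a}]$ for $a>l$. Averaging over $a$ shows that $\Pr(E\mid\mathcal A)=\delta$.

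Now \eqref{eq:jump} gives
\[
\delta\ge c_*\sqrt\delta\,\Pr(H\mid\mathcal A),\qquad\text{and }\delta>0\text{ wherever }\Pr(H\mid\mathcal A)>0 .
\]
Hence $\delta\ge c_*^2\Pr(H\mid\mathcal A)^2$. Let $H_1\in\mathcal A$ be the event (H1), which contains $H$. By Jensen's inequality,
\[
\Pr(E\cap H_1)=\E[\delta;H_1]\ge c_*^2\kappa_1^2 .
\]
On $E\cap H_1$ we have $|D_{01}-D'_{01}|\ge16r$. Thus $\E(D_{01}-D'_{01})^2\ge(16rc_*\kappa_1)^2$ for all small $t$, contradicting \eqref{eq:close}. \hfill$\Box$

\subsection{When All Optimal Plans Are Pure}

In this subsection and the next, $G$ follows a H\"older graphon. Let $P_n$ be the empirical distribution of the types, and $\pi^x$ that of the pairs $(U_i,x_i)$. Uniformly on $K^n\times I$,
\begin{equation}
\bar\ell(x,\alpha)=\tfrac12n^2L(\pi^x,\alpha)+O(n). \label{eq:empirical}
\end{equation}

\begin{lem}
\label{lem:list}
Suppose every optimal plan is pure, and let $\eta>0$. There are $\eta'>0$ and pseudo-true maps $\xi_1,\dots,\xi_m$ into $K$ such that, with probability tending to one, every $(x,\alpha)\in K^n\times I$ with $\ell(x,\alpha;G)\ge\ell(\hat x,\hat\alpha;G)-\eta'n^2$ has $\min_l\Delta(x,\xi_l(U))\le\eta$.
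\end{lem}

\begin{proof}
For each pseudo-true map $\xi$ into $K$, choose a continuous $\tilde\xi:\Omega\to K$ with $\int\dd(\xi,\tilde\xi)\,dP<\eta/2$. The probability measures $\pi$ on $\Omega\times K$ with $\int\dd(x,\tilde\xi(u))\,d\pi<\eta/2$ form an open neighborhood of the plan of $\xi$. The optimal plans on $\Omega\times K$ form a compact set, so finitely many of these neighborhoods cover it. Call their union $\mathcal O$. By compactness again, there is an $\eta'>0$ such that $\pi\in\mathcal O$ whenever its first marginal is close enough to $P$ and $L(\pi,\alpha)\ge L^*-3\eta'$ for some $\alpha$.

Drawing positions independently from an optimal plan shows that $\max\bar\ell\ge\frac12n^2(L^*-o_P(1))$. By Lemma \ref{lem:noise} and \eqref{eq:empirical}, with probability tending to one, all the configurations in the statement have $\pi^x\in\mathcal O$. By the law of large numbers, also $n^{-1}\sum_i\dd(\xi_l(U_i),\tilde\xi_l(U_i))<\eta/2$ for all $l$, with probability tending to one.
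\end{proof}

The embedding might still switch erratically among several pseudo-true maps. The next lemma will rule this out. It does not use purity.

\begin{lem}
\label{lem:linear}
Let $e$ be an array determined by the types, with $|e_{ij}|\le1$, and let $T(G)=n^{-2}\sum_{i<j}e_{ij}\hat\lambda_{ij}(G)$. Then $\E|T(G)-T(G^t)|\le C(t^{1/4}+n^{-1/2})$.
\end{lem}

\begin{proof}
Condition on the types. For a real array $Y$, let $\Psi(Y)=\max_{K^n\times I}\ell(\cdot;Y)$. This function is convex, has subgradient $\hat\lambda(G)$ at $G$, and is $C$-Lipschitz in each entry. For $\theta\in(0,1]$ and $a=\theta e/n$, convexity gives
\[
T^-:=\frac{\Psi(G)-\Psi(G-a)}{\theta n}\ \le\ T\ \le\ \frac{\Psi(G+a)-\Psi(G)}{\theta n}=:T^+ .
\]
If a real function $F$ changes by at most $C$ when one dyad changes, then $\sum_Q|Q|F_Q^2\le Cn^2$. So $\Var\Psi(G)\le Cn^2$, and \eqref{eq:walsh} gives $\E|T^+(G)-T^+(G^t)|\le C\sqrt t/\theta$. It suffices to show that
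\begin{equation}
\E(T^+-T^-)\le C(\theta+n^{-1/2}), \label{eq:sandwich}
\end{equation}
and then to take $\theta=t^{1/4}$.

We may assume $n\ge1/\varepsilon$. Form $G^\pm$ by replacing each dyad, with probability $\tau=\theta/(\varepsilon n)$, by an independent Bernoulli$(p_{ij}\pm\varepsilon e_{ij})$ variable. Then $\E[G^\pm\mid G]=G\pm a-\tau N$. By Jensen's inequality and Lemma \ref{lem:noise},
\[
\E\Psi(G\pm a)\le\E\Psi(G^\pm)+\tau\E\sup|Z|\le\E\Psi(G^\pm)+C\theta\sqrt n .
\]
With $v_{ij}=p_{ij}(1-p_{ij})$, the density of $G^\pm$ with respect to $G$ is $\varrho_\pm=\prod_{i<j}(1\pm a_{ij}N_{ij}/v_{ij})$. In $\varrho_++\varrho_--2$, the constant term and the terms of odd degree cancel. Its mean is thus zero, and its variance is at most $4\{\cosh(\sum_{i<j} a_{ij}^2/v_{ij})-1\}\le C\theta^4$. By the Cauchy--Schwarz inequality, $\E\Psi(G^+)+\E\Psi(G^-)-2\E\Psi(G)\le Cn\theta^2$, and \eqref{eq:sandwich} follows.
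\end{proof}

\subsection{When Some Optimal Plan Is Not Pure}

Sampling fluctuations in the types move $\bar\ell$ by order $n^{3/2}$, the same order as the optimism. We first show that they are small with positive probability.

\begin{lem}
\label{lem:types}
Let $f_0$ be a bounded measurable function on $\Omega$, and let $\eta>0$. With probability bounded away from zero for large $n$,
\[
|(P_n-P)f_0|\le\eta n^{-1/2}\quad\text{and}\quad\max_{K^n\times I}L(\pi^x,\alpha)\le L^*+2\eta n^{-1/2}.
\]
\end{lem}

\begin{proof}
Let $\mathcal K=\{k_\alpha(\cdot,z):z\in\Omega\times K,\ \alpha\in I\}$, and let $\mathcal C$ be its closed absolutely convex hull in $C(\Omega\times K)$. For $g\in\mathcal C$, put $g^*(u)=\max_{y\in K}g(u,y)$. Fix $x\in K^n$. By the minimax theorem, with $\pi$ ranging over plans on $\Omega\times K$,
\[
\min_\pi\max_{g\in\mathcal C}(\pi^x-\pi)g=\max_{g\in\mathcal C}\{\pi^xg-Pg^*\}\le\max_{g\in\mathcal C}(P_n-P)g^*=:\epsilon_n .
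\]
For the minimizing $\pi$, the function $g=\frac12\int k_\alpha(\cdot,z)\,d(\pi^x+\pi)(z)$ lies in $\mathcal C$. So
\[
L(\pi^x,\alpha)-L(\pi,\alpha)=2(\pi^x-\pi)g\le2\epsilon_n .
\]

It now suffices to show that $\{g^*:g\in\mathcal C\}\cup\{f_0\}$ is a Donsker class. For a centered Gaussian measure on a separable Banach space gives positive mass to each open ball about zero, and the portmanteau theorem then finishes the proof.

All norms in this paragraph are supremum norms. By H\"older continuity, there is an $a<\infty$ such that $\mathcal K$ has $\rho$-nets of size $C\rho^{-a}$, and functions in $\mathcal C$ are determined to within $\rho$ by their values at $C\rho^{-a}$ points. Let $\rho<\gamma$ be small. Round the members of $\mathcal K$ to a $\rho$-net and then to a $\gamma$-net. This writes each $g\in\mathcal C$ as $g_1+g_2$, up to an error $\rho$. Here $g_1$ lies in the absolutely convex hull of $C\gamma^{-a}$ bounded functions, and $g_2$ in that of $C\rho^{-a}$ functions in $2\mathcal C$ of norm at most $\gamma$. By Maurey's sampling argument, with Hoeffding's inequality at each of the points, $g_2$ is within $C\rho$ of an average of $C(\gamma/\rho)^2\log(1/\rho)$ of these functions and their negatives. So the logarithm of the $C\rho$-covering number of $\mathcal C$ is at most
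\[
C(\gamma^{-a}+\gamma^2\rho^{-2})\log^2(1/\rho).
\]
Taking $\gamma=\rho^{2/(a+2)}$ makes this $O(\rho^{-2a/(a+2)}\log^2(1/\rho))$. The map $g\mapsto g^*$ does not increase distances, and $2a/(a+2)<2$. The class therefore has a finite bracketing entropy integral, and so is Donsker \citep[Thm.~19.5]{vdV}.
\end{proof}

\begin{lem}
\label{lem:gain}
If some optimal plan is not pure, then $\Opt_n\ge cn^{3/2}$ for all large $n$.
\end{lem}

\begin{proof}
With all maxima taken over $K^n\times I$,
\begin{equation}
\E[Z(\hat x,\hat\alpha)\mid U]\ \ge\ \E[\max\ell\mid U]-\max\bar\ell\ \ge\ 0 . \label{eq:excess}
\end{equation}
Let $(\pi,\alpha)$ be optimal, with $\pi$ carried by $\Omega\times K$ and not pure. We build a configuration which follows $\pi$ and also profits from the noise.

Divide the nodes into halves $S_1$ and $S_2$. Independently, draw $x_j$ from $\pi_{U_j}$ for $j\in S_1$, and two candidates $x_i^+,x_i^-$ from $\pi_{U_i}$ for $i\in S_2$. Put
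\[
b_{ij}=\dd(x_i^-,x_j)-\dd(x_i^+,x_j),\qquad T_i=\sum_{j\in S_1}N_{ij}b_{ij}.
\]
Condition on the types and these draws, and let $m_i$ be a median of $T_i$. Take $x_i=x_i^+$ if $T_i>m_i$ and $x_i=x_i^-$ if $T_i<m_i$, randomizing at ties so that each choice has probability $1/2$. The choices are independent, as they use disjoint sets of dyads. Dyads within $S_1$ or within $S_2$ contribute nothing to the conditional mean of $Z(x,\alpha)$. Those between $i\in S_2$ and $S_1$ contribute
\[
\tfrac12\E|T_i-m_i|\ \ge\ \tfrac14\E|T_i|\ \ge\ c\Big(\sum_jb_{ij}^2\Big)^{1/2}\ \ge\ cn^{-1/2}\sum_j|b_{ij}| .
\]
The first inequality uses $\E T_i=0$, and the second uses $\E|T_i|\ge(\E T_i^2)^{3/2}/(\E T_i^4)^{1/2}$.

Unconditionally, $\E|b_{ij}|$ is a positive constant. Indeed, with positive probability $x_i^+\ne x_i^-$, and then $x_j$ has positive probability of falling close to $x_i^+$. By the law of large numbers, $\E[Z(x,\alpha)\mid U]\ge(c_1-o_P(1))n^{3/2}$ for some $c_1>0$.

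Given only the types, the $x_i$ are independent with distributions $\pi_{U_i}$. So $\E[\bar\ell(x,\alpha)\mid U]$ is a sum over pairs of a bounded symmetric function of $(U_i,U_j)$ with mean $L^*$. By Hoeffding's decomposition it equals $\frac12n^2\{L^*+2(P_n-P)f_0\}+O_P(n)$, for a bounded $f_0$. Apply Lemma \ref{lem:types} with this $f_0$ and $\eta=c_1/4$, and recall \eqref{eq:empirical}. On an event of probability bounded away from zero, the middle term of \eqref{eq:excess} is at least $(c_1/2-o_P(1))n^{3/2}$. Off that event it is non-negative.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dichotomy}}

Let $\mathcal L\subset K^n$ be a finite list determined by the types, and fix $\alpha_0\in I$. Given the types, each $Z(z,\alpha_0)$ is sub-Gaussian with scale $Cn$. So by Lemma \ref{lem:noise},
\begin{equation}
|\Opt_n|\le Cn\sqrt{\log(2|\mathcal L|)}+Cn^{3/2}\Big(\E\min_{z\in\mathcal L}\Delta(\hat x,z)\Big)^{1/2}. \label{eq:listbound}
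\end{equation}

(A) The first assertion follows from Lemma \ref{lem:list}, and then \eqref{eq:listbound} gives $\Opt_n=o(n^{3/2})$.

For stability, fix $\eta>0$. Combine the configurations $\xi_l(U)$ with an $\eta$-net of $I$. This gives a fixed number of bounded logit matrices $\lambda^l$, determined by the types. With probability tending to one, each of $\lambda=\hat\lambda(G)$ and $\lambda'=\hat\lambda(G^t)$ is within $C\eta$ of one of them in mean absolute value. In the inner product of $\|\cdot\|$, it follows that
\[
\|\lambda-\lambda'\|^2\le2\max_l|\langle\lambda^l,\lambda-\lambda'\rangle|+C\eta .
\]
By Lemma \ref{lem:linear}, and since $\eta$ is arbitrary, $\lim_{t\to0}\limsup_n\E\|\lambda-\lambda'\|^2=0$.

It remains to separate the distances from the intercept. Partition $K$ into $m_\gamma$ sets of diameter at most $\gamma$. At least a fraction $m_\gamma^{-2}$ of the ordered pairs $(i,j)$ share a set in each of the two embeddings. Looking at those pairs shows that the two intercepts differ by at most $\gamma+m_\gamma\|\lambda-\lambda'\|$. As $\gamma$ is arbitrary, stability follows.

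(B) Lemma \ref{lem:gain} gives the lower bound on $\Opt_n$. Theorem \ref{thm:main} then rules out stability along every sequence. For a list in $M^n$, replace each member by a nearest member of $K^n$ under $\Delta$. This at most doubles its distance from $\hat x$. The last assertion now follows from \eqref{eq:listbound}, for a small enough $c$. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:deletion}}

The inequality is in Lemma \ref{lem:walsh}. So \eqref{eq:check} implies stability, and Theorems \ref{thm:main} and \ref{thm:dichotomy} apply. Conversely, suppose that the optimal plan is pure and unique up to isometry, with map $\xi$. With probability tending to one, at most $tn^2$ edges are deleted, which changes $\ell$ by at most $Ctn^2$ on $K^n\times I$. So for any $\eta>0$ and all small $t$, Lemma \ref{lem:list} puts the embeddings of both $G$ and $G^{\downarrow t}$ within $\eta$ of $\xi(U)$, with probability tending to one. This gives \eqref{eq:check}. \hfill$\Box$

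\subsection{Proof of Proposition \ref{prop:examples}}

A pair of nodes with connection probability $p$, placed at distance $s$, contributes $F_p(s)=p(\alpha-s)-A(\alpha-s)$ to $L$. Its derivative is $F_p'(s)=w_\alpha(s)-p$.

1. Suppose $p_{aa}\ge w_\alpha(0)$, so that $F_{p_{aa}}$ is strictly decreasing. If $\pi_a$ is not a point mass, replace it by a point mass at a location drawn from $\pi_a$. On average this leaves the terms between blocks unchanged, and it strictly increases the term within block $a$. So if $p_{aa}\ge w_\alpha(0)$ for all $a$, every optimal plan is pure.

Suppose instead that $p_{aa}<w_\alpha(0)$, and take any pure plan. Split block $a$ into two halves, and move them a distance $s$ in opposite directions along a geodesic. The terms involving blocks at other points change by $O(s^2)$. The terms involving blocks $b$ at the same point, including $b=a$, increase at first order in $s$, since $p_{ab}<w_\alpha(0)$. So no pure plan is optimal.

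2. If $p_{11}=p_{22}$, the model can match every connection probability, so every optimal plan does. Two independent draws from $\pi_a$ are then almost surely at a constant distance, which forces $\pi_a$ to be a point mass.

Now let $p_{11}<p_{22}$. A pure plan fits one probability within the blocks and one between them. The best pure plan makes $w_\alpha(0)$ a strict weighted average of $p_{11}$ and $p_{22}$, and matches $p_{12}$. Then $p_{12}<p_{11}<w_\alpha(0)$, and splitting block $1$ as above improves on it.

3. Let $\mu$ be the marginal of $\pi$ on $M$. Since $q$ integrates to zero in each argument,
\[
L(\pi,\alpha)=\iint F_{\bar p}(\dd(x,y))\,d\mu\,d\mu-2\iint q(u,v)\langle\psi(x),\psi(y)\rangle\,d\pi\,d\pi .
\]
The last integral is non-negative, as its kernel is a product of positive semi-definite kernels, and it vanishes for the plan $P\otimes\mu$. So some product plan is optimal. Its $\mu$ is not a point mass, because $F_{\bar p}'(0)>0$. \hfill$\Box$

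\section{Conclusion}

For a logistic distance model fitted to a dense H\"older graphon, four properties stand or fall together: purity of all the optimal plans, approach to pseudo-true positions, optimism of order less than $n^{3/2}$, and stability under redrawing a small fraction of the dyads. In particular, if such an embedding survives small random deletions of edges, in the sense of \eqref{eq:check}, it is asymptotically close to a pseudo-true map of the nodes' types.

The results have limits. They concern exact maximizers, and not the output of any particular optimizer. They assume edge probabilities bounded away from $0$ and $1$, so they do not cover sparse graphs. The proof of chaos goes through compactness. It gives no rate for the fraction $t_n$, and its lower bound on the sensitivity may depend on the subsequence. Finally, beyond the families in Proposition \ref{prop:examples}, deciding whether a given graphon has an optimal plan which is not pure remains an open problem in the calculus of variations.

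\end{document}
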